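# Mirror Trends: Difference-in-Differences When Units Choose When to Adopt

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units time their adoption of a treatment to transitory shocks, parallel trends fails. When they look ahead, no anticipation fails too. We show that group-time average treatment effects can nonetheless be point identified. Units follow a stationary stopping rule in an unobserved, time-reversible state of arbitrary dimension, and time effects and treatment effects are unrestricted. The model nests parallel trends. Its selection bias has an exact symmetry, which yields a closed-form estimand and is the model's only implication for cohort means. If untreated units anticipate as an unknown function of the state, the effects are identified up to one common constant. A forward-looking model identifies that constant together with the discount factor. With $K$ pre-launch periods, effects are identified for about $K$ periods after adoption. With a Markov state, they have narrow bounds at horizons much shorter than $K^2$, and this order cannot be improved. Point identification extends to two classes of time-varying adoption rules.

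**Keywords:** Difference-in-differences; staggered adoption; optimal stopping; anticipation effects; selection bias; time reversibility

## 1. Introduction

A staggered difference-in-differences (DID) analysis compares each adoption cohort with units that are not yet treated. The comparison recovers the average treatment effect on the treated (ATT) under parallel trends (PT) and no anticipation effects (No-AE). Both assumptions are hard to defend when units pick their own adoption date. Workers enroll in training after a bad year (Ashenfelter, 1978), so their earnings would have recovered in part anyway. Those who wait know that they may enroll later and can adjust beforehand.

Recent theory confirms the concern. Marx, Tamer, and Tang (2024) show that optimal stopping can violate PT. Ghanem, Sant'Anna, and Wüthrich (2026) show that PT survives all selection on past shocks only under a martingale condition, which excludes mean reversion.

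One response is to let pre-trends bound the later bias (Manski and Pepper, 2018; Rambachan and Roth, 2023). Ban, Kédagni, Chen, and Denteh (2022; henceforth BKCD) assume *bias set stability*: the post-treatment selection bias lies in the convex hull of the pre-treatment biases. They motivate it by Ashenfelter's dip and combine it with a bound on anticipation. Their sufficient conditions, however, use selection on time-invariant unobservables. They also assume that the post-treatment factor loading repeats an earlier one, for instance through symmetry in time. This leaves open what pre-trends reveal when units actually choose their dates.

This paper answers that question for a broad class of stopping problems. It makes four contributions.

First, we point identify group-time effects under selection on an unobserved, time-varying state. A cohort's selection bias is generally not symmetric in time, because the cohort declined several times and then accepted. But the event of *declining $g$ times in a row* reads the same in both directions, and each cohort is the difference of two such events. If the state is reversible, the bias attached to each event is the mirror image of its own pre-trend. The resulting estimand is linear in cohort means. We prove that it is the only valid linear estimand, up to testable restrictions that we list in full.

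The closest earlier idea is symmetric differencing around a single selection date (Heckman and Robb, 1985; Ashenfelter and Card, 1985; Chabé-Ferret, 2015). That is the one-date case of our result, and Section 8 shows that applying it cohort by cohort fails. Other approaches recover latent variables from repeated measurements (Hu and Shum, 2012; Ishimaru, 2026), or take adoption to be ignorable given observed histories and latent unit traits (Ahn and Kasahara, 2026; Zhang, 2026). Our result needs no completeness, ignorability, or bound on the dimension of the state. It needs reversibility and a known launch date instead.

Second, we allow anticipation by every untreated unit, including the comparison units. Without further structure, anticipation and violations of PT are observationally equivalent (Malani and Reif, 2015). BKCD and Fenaroli (2026) therefore bound the ATT when both are present. In our model the ambiguity in the ATTs reduces to one scalar. The forward-looking model of Malani and Reif, which BKCD use as motivation, then gives point identification with an unknown discount factor.

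Third, we determine how far pre-trends reach. For a Markov state, $K$ pre-launch periods bound the effect at horizon $h$ to within a multiple of $\exp(-K^2/2h)$. The bound has no sensitivity parameter and is exact in the worst case. The tool is the Chebyshev expansion of a power, used for reversible chains by Carne (1985) and in approximation theory by Newman and Rivlin (1976).

Fourth, we let the adoption rule change over time. Point identification survives when units learn of the program at unobserved dates. Under normality, it survives arbitrary history-dependent rules based on a latent index.

Section 2 presents the model. Sections 3–5 give the first three results, and Section 6 discusses estimation. Section 7 treats time-varying rules, Section 8 works through an example, and Section 9 concludes. All proofs are in the appendix.

## 2. Setting

### 2.1 The baseline model

Periods are $t=-K,\dots,T$, with $K,T\ge1$. A program is launched at the start of period 0. A unit that signs up at the end of period $s\ge0$ is treated from period $s+1$ onward. Let $G\in\{1,\dots,T,\infty\}$ be its first treated period, where $G=\infty$ means untreated through $T$. We observe $(G,Y_{-K},\dots,Y_T)$.

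Let $Y_t(\infty)$ be the outcome had the program not been launched, and set $\Delta_t\equiv Y_t-Y_t(\infty)$. The targets are the group-time effects of Callaway and Sant'Anna (2021),

$$ATT_t^g\equiv\mathbb E[\Delta_t\mid G=g],\qquad 1\le g\le t\le T.$$

All outcomes and their components are integrable. Write $p_g\equiv\mathbb P(G=g)$ and $S_g\equiv\mathbb P(G>g)$, and assume $p_g>0$ for every cohort. Define

$$\mu_t\equiv\mathbb E[Y_t(\infty)],\qquad b_g(t)\equiv\operatorname{Cov}\big(Y_t(\infty),\mathbf 1\{G>g\}\big).$$

Thus $b_0=0$, and $b_g(t)$ is a rescaled selection bias between $\{G>g\}$ and $\{G\le g\}$. By definition,

$$\mathbb E[Y_t(\infty)\mid G>g]=\mu_t+\frac{b_g(t)}{S_g},\qquad \mathbb E[Y_t(\infty)\mid G=g]=\mu_t+\frac{b_{g-1}(t)-b_g(t)}{p_g}.\tag{2.1}$$

PT, imposed in all periods, says that each $b_g(t)$ is constant in $t$. We replace it with two assumptions.

**Assumption 2.1 (Reversible state).** There is an unobserved process $X=(X_t)_{t\in\mathbb Z}$ on a standard Borel space such that $(X_{n-t})_{t\in\mathbb Z}$ has the law of $X$ for every integer $n$. For unknown constants $\lambda_t$ and an unknown function $m$,

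$$Y_t(\infty)=\lambda_t+m(X_t)+\eta_t,\qquad \mathbb E[\eta_t\mid X,G]=0.$$

Such a process is stationary, and we normalize $\mathbb E[m(X_t)]=0$. The state may have time-invariant components, such as fixed effects or unit-specific parameters. The noise $\eta_t$ need not be stationary.

**Assumption 2.2 (Stationary adoption rule).** For an unknown function $q$ with values in $[0,1]$ and a time-invariant component $L\in\{1,\dots,T,\infty\}$ of the state,

$$\mathbb P(G>g\mid X)=\mathbf 1\{L>g\}\prod_{s=0}^{g-1}q(X_s),\qquad g=1,\dots,T.$$

A unit in state $x$ keeps waiting with probability $q(x)$. If it has not adopted by its unobserved deadline $L$, it is treated then. Treatment effects are unrestricted, so selection on gains is allowed.

**Example 2.1 (Optimal stopping).** Let $X$ be Markov with transition operator $P$. A unit with discount factor $\delta<1$ receives a bounded payoff $R(X_s)$ when it signs up. Its value function solves $V=\max\{R,\delta PV\}$. Assumption 2.2 then holds with $L=\infty$ and $q=\mathbf 1\{R<\delta PV\}$.

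**Example 2.2 (Parallel trends).** Any model satisfying PT in all periods satisfies both assumptions. Take $X_t=L=G$, $q=1$, $\lambda_t=\mu_t$, and $m(g)=\mathbb E[Y_0(\infty)-\mu_0\mid G=g]$.

**Remark 2.1.** Reversible processes include i.i.d. sequences, stationary scalar Gaussian processes, and stationary birth–death chains (Weiss, 1975; Kelly, 1979). The class is closed under stacking independent processes, taking functions of the current state, and mixing over units. It thus covers a fixed effect plus several independent Gaussian AR(1) components plus i.i.d. shocks, with unit-specific parameters. It generally excludes selection on a random walk, on advance news, or on a state that falls quickly and recovers slowly.

### 2.2 The mirror estimand

For $0\le k\le K$ and $0\le t\le T$, define the observable quantities

$$C_g(k)\equiv\operatorname{Cov}\big(Y_{-k},\mathbf 1\{G>g\}\big),\qquad \mu_t^M\equiv\mathbb E[Y_{-1}]+\mathbb E[Y_t-Y_{-1}\mid G>t],$$

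and set $C_0(k)=0$ for every $k$. Let $\mathcal H$ contain the pairs $(g,t)$ with $1\le g\le t\le T$ such that either $t-g\le K-2$, or $g=1$ and $t\le K$.

**Definition 2.1 (Mirror DID).** For $(g,t)\in\mathcal H$,

$$\theta_t^g\equiv\mathbb E[Y_t\mid G=g]-\mu_t^M-\frac{C_{g-1}(t-g+2)-C_g(t-g+1)}{p_g}.\tag{2.2}$$

For given cohort shares, $\theta_t^g$ is linear in the *cohort means* $\mathbb E[Y_s\mid G=j]$.

## 3. Allowing for dynamic selection

This section drops PT and keeps No-AE.

**Assumption 3.1 (No-AE).** For every $t$, $\Delta_t=0$ on $\{G>t\}$.

**Lemma 3.1 (Mirror trends).** *Under Assumptions 2.1 and 2.2, every integrable $f$ satisfies*

$$\mathbb E[f(X_t)\mathbf 1\{G>g\}]=\mathbb E[f(X_{g-1-t})\mathbf 1\{G>g\}],\qquad t\in\mathbb Z,\quad 0\le g\le T.$$

*In particular, $b_g(t)=b_g(g-1-t)$ whenever both dates are in the sample.*

**Proposition 3.1.** *Under Assumptions 2.1, 2.2, and 3.1,*

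$$ATT_t^g=\theta_t^g\qquad\text{for all }(g,t)\in\mathcal H.$$

*Moreover, for every $t=1,\dots,T$, the average effect on all units treated by period $t$ is*

$$\mathbb E[\Delta_t\mid G\le t]=\mathbb E[Y_t-Y_{-1}\mid G\le t]-\mathbb E[Y_t-Y_{-1}\mid G>t].\tag{3.1}$$

Appendix A.1 proves both results. Units with $G>t$ were selected on periods $0,\dots,t-1$. Periods $-1$ and $t$ lie one step outside this window, so their biases are equal, and the trend of these units equals the population trend. The last term of (2.2) applies the same reflection to the two groups whose difference is cohort $g$.

The next result shows that the model implies nothing more about cohort means.

**Proposition 3.2.** *Fix any positive cohort shares.*

*(i) An array of cohort means is generated by a model satisfying Assumptions 2.1, 2.2, and 3.1 if and only if it satisfies the $\lfloor T^2/4\rfloor$ restrictions*

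$$\mathbb E[Y_t-Y_s\mid G>s+t+1]=\mu_t^M-\mu_s^M,\qquad 0\le s<t,\quad s+t<T.\tag{3.2}$$

*(ii) For any such array and any $(g,t)\notin\mathcal H$, every real value of $ATT_t^g$ is attained by such a model.*

*(iii) For $(g,t)\in\mathcal H$, a linear function of the cohort means equals $ATT_t^g$ in all such models if and only if it differs from $\theta_t^g$ by a linear combination of the restrictions (3.2).*

*All three statements remain true if $X$ must be a finite-state Markov chain.*

The proof is in Appendix A.2.

**Remark 3.1 (Bias set stability).** For the pooled comparison in (3.1), the bias in period $t$ equals the bias in period $-1$. Bias set stability is therefore a consequence of optimizing behavior, provided period $-1$ is a baseline. For a single cohort compared with the never treated, it can fail (Section 8).

**Remark 3.2 (Pre-tests).** Suppose all cohorts have parallel trends through period 0. Then each $C_g(k)$ is constant in $k$, and $\theta_t^g$ reduces to the usual DID with base period 0 and comparison group $\{G>t\}$. In this model, parallel pre-trends do justify that estimand on $\mathcal H$.

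**Remark 3.3 (Necessity of reversibility).** Let $X$ be a stationary Markov chain. Requiring $b_1(1)=b_1(-1)$ for all bounded $m$ and all $q$ gives $\mathbb E[q(X_0)m(X_1)]=\mathbb E[m(X_0)q(X_1)]$, which is reversibility.

## 4. Allowing for dynamic selection and anticipation effects

Once the program exists, a waiting unit may respond to its chance of adopting later. That chance depends on its state, which suggests the following replacement for No-AE. Throughout this section, $K\ge2$ and $T\ge3$.

**Assumption 4.1 (State-dependent anticipation).** For $t<0$, $\Delta_t=0$. For $t\ge0$, $\Delta_t=a(X_t)$ on $\{G>t\}$, where $a$ is an unknown integrable function.

No group is now unaffected after the launch. Define the average anticipation effect among waiting units, and their average effect one period later:

$$AE_t\equiv\mathbb E[\Delta_t\mid G>t],\qquad FE_t\equiv\mathbb E[\Delta_{t+1}\mid G>t].$$

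Let $\kappa\equiv AE_0$. For $0\le t\le T-1$, set

$$\mu_t^A\equiv\mathbb E[Y_0]+\mathbb E[Y_t-Y_0\mid G>t+1],$$

and let $\tilde\theta_t^g$ be (2.2) with $\mu_t^A$ in place of $\mu_t^M$. For $0\le t\le T-2$, define the observables

$$A_t\equiv\mathbb E[Y_t\mid G>t]-\mu_t^A-\frac{C_t(1)}{S_t},\qquad B_t\equiv\mathbb E[Y_{t+1}\mid G>t]-\mu_{t+1}^A-\frac{C_t(2)}{S_t}.$$

**Proposition 4.1.** *Suppose Assumptions 2.1, 2.2, and 4.1 hold.*

*(i) For all $(g,t)\in\mathcal H$ with $t<T$,*

$$ATT_t^g=\tilde\theta_t^g+\kappa.$$

*Also $AE_t=A_t+\kappa$ and $FE_t=B_t+\kappa$ for $0\le t\le T-2$. The identified set for $\kappa$ is $\mathbb R$.*

*(ii) Suppose also that $|AE_t|\le c|FE_t|$ for $0\le t\le T-2$ and a known $c\in[0,1)$. The sharp identified set for $\kappa$ is then*

$$\bigcap_{t=0}^{T-2}\operatorname{conv}\left\{\frac{cB_t-A_t}{1-c},\ -\frac{cB_t+A_t}{1+c}\right\}.$$

*(iii) Suppose instead that $AE_t=\beta FE_t$ for $0\le t\le T-2$ and an unknown $\beta\in[0,1)$. If $B_s\ne B_0$ for some $s$, then*

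$$\beta=\frac{A_s}{B_s-B_0},\qquad\kappa=\frac{\beta B_0}{1-\beta},$$

*and every effect in (i) is point identified.*

The proof is in Appendix A.3. Periods 0 and $t$ are mirror images for units with $G>t+1$, and both follow the launch. Selection bias and anticipation therefore cancel together in $\mu_t^A$. Only a common shift at the launch remains confounded with the time effects.

The restrictions in (ii) and (iii) follow from the forward-looking model used by Malani and Reif (2015) and BKCD.

**Lemma 4.1.** *Let $X$ be Markov, and let a unit sign up at the first $s\ge0$ at which $X_s$ enters a fixed set. Let $D_t$ be its treatment indicator and $\tau_t$ a bounded function of $X_t$ and time since adoption. Let $\beta\in[0,c]$, with $c<1$, be a time-invariant component of the state. Suppose $\Delta_t=0$ for $t<0$ and*

$$\Delta_t=\sum_{j\ge0}\beta^j\,\mathbb E[\tau_{t+j}D_{t+j}\mid X_s,\ s\le t],\qquad t\ge0.$$

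*Then Assumption 4.1 holds. If $\beta$ is common to all units, $AE_t=\beta FE_t$. If $\beta$ varies but $\tau$ has one sign, $|AE_t|\le c|FE_t|$.*

**Remark 4.1.** The rank condition in (iii) can be checked in the data. It asks that the prospects of the waiting pool change over time, which dynamic selection itself tends to bring about (Section 8).

**Remark 4.2.** The identity $\mathbb E[\Delta_t]=\mathbb E[Y_t]-\mu_t^A+\kappa$ and the $t=0$ interval in (ii) use no pre-launch data. They bound the aggregate effect even if anticipation began at an unknown earlier date.

## 5. Bounds at longer horizons

Outside $\mathcal H$, a mirror date precedes the sample. If the state is Markov, the pre-trend can be extrapolated to that date with a known error. Let

$$E_K(k)\equiv\min_{c_0,\dots,c_K}\ \max_{|x|\le1}\Big|x^k-\sum_{j=0}^Kc_jx^j\Big|,$$

with minimizing coefficients $c_{kj}$. Extend $\theta_t^g$ to all pairs by replacing each $C_g(k)$ in (2.2) with $\sum_jc_{kj}C_g(j)$. Nothing changes when $k\le K$.

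**Proposition 5.1.** *Suppose Assumptions 2.1, 2.2, and 3.1 hold, $X$ is Markov, and $\sigma^2\equiv\operatorname{Var}(Y_0)<\infty$. Let $v_g\equiv\sqrt{S_g(1-S_g)}$ and $h\equiv t-g+2$.*

*(i) For all $1\le g\le t\le T$,*

$$|ATT_t^g-\theta_t^g|\le r_t^g\equiv\frac{\sigma}{p_g}\Big[v_{g-1}E_K(h)+v_gE_K(h-1)\Big]\le\frac{2\sigma}{p_g}\exp\Big(-\frac{(K+1)^2}{2h}\Big).$$

*(ii) Let $K+2\le t\le T$ and $w\in(0,1)$. There are two such models with the same joint distribution of all observed data, with $\sigma^2=w$, $p_1=w/2$, and $r_t^1=\sqrt{2-w}\,E_K(t)$, in which*

$$ATT_t^1=E_{K+1}(t)\qquad\text{and}\qquad ATT_t^1=-E_{K+1}(t).$$

*If $t-K$ is even, then $E_{K+1}(t)=E_K(t)$. If $t\ge16(K+1)^2$, then $E_{K+1}(t)\ge0.3$.*

The proof is in Appendix A.4. Letting $w\to1$ shows that no bound, even one using the full distribution of the data, can improve on $r_t^g$ by a uniform constant factor. The worst-case reach of $K$ pre-launch periods is thus of order $K^2$. For a sense of scale, the proof gives $E_8(12)<0.007$ and $E_8(16)<0.022$.

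## 6. Estimation and Inference

The point estimands above are smooth functions of the means of $\mathbf 1\{G=g\}$ and $Y_t\mathbf 1\{G=g\}$. With $n$ i.i.d. units and finite second moments, their sample analogues are $\sqrt n$-consistent and jointly asymptotically normal by the delta method. Neither the state nor the adoption rule is estimated. The restrictions (3.2) give a Wald specification test when their asymptotic covariance is nonsingular.

Two cautions apply. The correction in (2.2) divides by $p_g$, so it is noisy for small cohorts. Proposition 5.1 concerns identification, and its coefficients $c_{kj}$ can be very large. Its proof applies to any polynomial of degree at most $K$, with that polynomial's uniform error in place of $E_K$. One can therefore trade width against sampling variance.

## 7. Extension to Time-Varying Adoption Rules

Information may spread slowly, and adoption costs may fall. Either change breaks the symmetry of $b_g$. The asymmetry is visible in periods $0,\dots,g-1$, however, when units with $G>g$ are still untreated. In the next two models, that part determines the rest. Let $H\equiv\min\{K,T\}$.

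**Assumption 7.1 (Unobserved entry dates).** Assumption 2.1 holds. Each unit has an unobserved date $N\in\{0,1,\dots,\infty\}$, independent of $X$ and with unknown distribution, such that

$$\mathbb P(G>g\mid X,N)=\prod_{s=N}^{g-1}q(X_s).$$

An empty product equals one.

**Assumption 7.2 (Arbitrary rules in a Gaussian index).** $Y_t(\infty)=\lambda_t+\alpha+\varepsilon_t$. The process $(\varepsilon_t,Z_t)$ is centered and jointly Gaussian, with $Z_t$ an unobserved scalar and $\operatorname{Cov}(\varepsilon_t,Z_s)=\gamma(|t-s|)$ for an unknown $\gamma$. It is independent of a vector $U$ of unobservables that includes $\alpha$. Each $\mathbf 1\{G>g\}$ is a function of $(U,Z_0,\dots,Z_{g-1})$.

Assumption 7.2 permits moving thresholds, finite horizons, and learning from the signals $Z_s$.

**Proposition 7.1.** *Under Assumption 3.1, cohort shares and means point identify $ATT_t^g$ for all $1\le g\le t\le H$ in each of the following cases.*

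*(i) Assumption 7.1 holds, and $C_1(k)\ne C_1(0)$ for $1\le k<H$.*

*(ii) Assumption 7.2 holds, and for $2\le g\le H$ the matrix*

$$M_g\equiv\big[C_1(|u-s|)-C_1(g-1-u-s)\big]_{0\le u,s<(g-1)/2}$$

*is nonsingular.*

Appendix A.5 gives explicit recursions. Both rank conditions are observable and require the first cohort to show a pre-trend. That pre-trend reveals the shape of the bias that selection produces.

**Remark 7.1.** The recursion for (ii) adds a correction that vanishes when $b_g$ is symmetric. Given its rank condition, the same estimand is therefore valid under Assumption 7.2 and under Assumptions 2.1 and 2.2.

## 8. An illustration

A *$\rho$-chain* is a Markov chain $\xi_t$, uniform on $\{-1,1\}$, that keeps its value with probability $(1+\rho)/2$. It is reversible, and $\mathbb E[\xi_t\mid\xi_s]=\rho^{|t-s|}\xi_s$.

Let $Y_t=Y_t(\infty)=\xi_t$ with $0<\rho<1$, so the treatment has no effect. Each unit signs up at the first $s\ge0$ with $\xi_s=-1$. Take $2\le g\le t<T$ with $(g,t)\in\mathcal H$, and let $k=t-g+1$. The gap between cohort $g$ and the never treated is 0 through period $g-2$. It is $-2$ in period $g-1$ and $-1-\rho^k$ in period $t$.

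| Estimand | Value (the truth is 0) |
|---|---|
| DID with base period $g-1$ | $1-\rho^k$ |
| DID with any earlier base period | $-1-\rho^k$ |
| Symmetric DID around the decision date $g-1$ | $-1-\rho^k$ |
| Bias-set-stability bounds with baselines $-K,\dots,0$ | $\{-1-\rho^k\}$ |
| Mirror DID | $0$ |

For the last row, $\mu_t^M=0$, $C_j(i)=S_j\rho^i$ for $j\ge1$, and $S_g=S_{g-1}(1+\rho)/2$. The fraction in (2.2) then equals $-\rho^k$, which is also $\mathbb E[Y_t\mid G=g]$.

Now add the effects of Lemma 4.1, with constant $\tau>0$ and common $\beta$. A waiting unit expects a strictly larger effect next period if $\xi_t=-1$. Such units make up $1/2$ of the waiting pool in period 0 and $(1-\rho)/2$ in period 1. Hence $B_1\ne B_0$, and Proposition 4.1(iii) applies.

## 9. Conclusion

When units stop optimally in a reversible environment, pre-trends determine the post-treatment selection bias. The relevant pre-trends are those of the groups that are still waiting, and they must be read backward. This gives point identification under assumptions weaker than all-period PT. With a common discount factor, it does so under anticipation as well. Reversibility is the main cost, and selection on permanent shocks is the most important case left open.

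## Appendix A. Proofs

Under Assumption 2.1, $\mu_t=\lambda_t$ and $b_g(t)=\mathbb E[m(X_t)\mathbf 1\{G>g\}]$. We use this expression to define $b_g(t)$ for every integer $t$.

### A.1 Proofs of Lemma 3.1 and Proposition 3.1

By Assumption 2.2,

$$\mathbb E[f(X_t)\mathbf 1\{G>g\}]=\mathbb E\Big[f(X_t)\,\mathbf 1\{L>g\}\prod_{s=0}^{g-1}q(X_s)\Big].$$

Replace $X$ by $(X_{g-1-s})_s$, which has the same law. This leaves $L$ unchanged, permutes the factors of the product, and turns $f(X_t)$ into $f(X_{g-1-t})$. That proves the lemma.

By No-AE, (2.1), and $b_t(t)=b_t(-1)$,

$$\mathbb E[Y_t-Y_{-1}\mid G>t]=\mu_t-\mu_{-1}.$$

Since $\mu_{-1}=\mathbb E[Y_{-1}]$, we have $\mu_t^M=\mu_t$. The lemma also gives

$$b_{g-1}(t)=b_{g-1}\big(-(t-g+2)\big),\qquad b_g(t)=b_g\big(-(t-g+1)\big),\tag{A.1}$$

and No-AE gives $b_j(-k)=C_j(k)$ for $0\le k\le K$. Substituting into (2.1) yields $ATT_t^g=\theta_t^g$ on $\mathcal H$. Finally,

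$$(1-S_t)\,\mathbb E[\Delta_t\mid G\le t]=\mathbb E[Y_t]-\mu_t=\mathbb E[Y_t-Y_{-1}]-\mathbb E[Y_t-Y_{-1}\mid G>t].$$

The last expression is $1-S_t$ times the right side of (3.1). ∎

### A.2 Proof of Proposition 3.2

Let $\mathcal B_g$ be the space of vectors $(z(t))_{-K\le t\le T}$ with $z(t)=z(g-1-t)$ whenever both dates are in range.

*Step 1: every symmetric array is attained.* Fix $b_g\in\mathcal B_g$ for $g=1,\dots,T$. We construct a finite-state reversible Markov model with these biases and the given shares.

Let $\mathcal R$ consist of $K+T+1$ distinct points of $(0,1)$. For a $\rho$-chain $\xi$ (Section 8) and $0<\epsilon<1$, define

$$z_g^{\rho,\epsilon}(t)=\epsilon^{-1}\,\mathbb E\Big[\xi_t\prod_{s=0}^{g-1}(1+\epsilon\xi_s)\Big].$$

This vector lies in $\mathcal B_g$ by reversibility. As $\epsilon\to0$, it tends to $\sum_{s=0}^{g-1}\rho^{|t-s|}$. A Vandermonde matrix is invertible, so the span of these limits over $\rho\in\mathcal R$ contains $\sum_{s=0}^{g-1}\gamma(|t-s|)$ for every function $\gamma$ on $\{0,\dots,K+T\}$.

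The largest lag in this sum is $d(t)=|t-\frac{g-1}2|+\frac{g-1}2$. Two dates have the same $d(t)$ exactly when they are equal or mirror images. Choosing the values $\gamma(d(t))$ in increasing order of $d(t)$ therefore produces any element of $\mathcal B_g$. So the limits span $\mathcal B_g$. Spanning is an open condition, so we can fix $\epsilon>0$ such that $\{z_g^{\rho,\epsilon}:\rho\in\mathcal R\}$ spans $\mathcal B_g$ for every $g$.

For each $j\in\{1,\dots,T\}$ and $\rho\in\mathcal R$, create a type of mass $\omega>0$. Its state consists of its type label and a $\rho$-chain. Give it $q=(1+\epsilon\xi)/2$, $m=m_{j\rho}\xi$, and deadline $L=j+1$, with $L=\infty$ if $j=T$. Choose $\omega$ so that these types have total mass below the smallest cohort share. Give the remaining units constant states with $m=0$ and $q=1$, and choose their deadlines to match the shares. Then

$$\mathbb E[m(X_t)\mathbf 1\{G>g\}]=\omega\epsilon2^{-g}\sum_{\rho\in\mathcal R}\Big(\sum_{j\ge g}m_{j\rho}\Big)z_g^{\rho,\epsilon}(t).$$

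The tail sums can be chosen freely across $(g,\rho)$. We can therefore make this equal $b_g(t)$ for all $g$ and $t$.

*Step 2: part (i).* Necessity follows from (2.1), Lemma 3.1 with $g=s+t+1$, and $\mu^M_t=\mu_t$.

For sufficiency, take an array satisfying (3.2), and compute all expectations below from it. Set $\lambda_t=\mathbb E[Y_t]$ for $t<0$ and $\lambda_t=\mu_t^M$ for $t\ge0$, noting that $\lambda_0=\mathbb E[Y_0]$. Put

$$b_g(t)=S_g\big(\mathbb E[Y_t\mid G>g]-\lambda_t\big),\qquad t\le g.$$

Two kinds of mirror pairs have both dates at most $g$. The pair $(-1,g)$ has equal values by the definition of $\mu_g^M$. Pairs within $\{0,\dots,g-1\}$ have equal values by (3.2). For $t>g$, define $b_g(t)$ by reflection if $g-1-t\ge-K$, and arbitrarily otherwise. Then $b_g\in\mathcal B_g$.

Take the model from Step 1, and let $Y_t(\infty)=\lambda_t+m(X_t)$. Set $Y_t=Y_t(\infty)$ before adoption, and set $Y_t$ equal to the prescribed cohort mean from adoption onward. This model matches $\mathbb E[Y_t\mathbf 1\{G>g\}]$ for all $0\le g\le T$ and $t\le g$. Differencing in $g$ shows that it matches every untreated cohort mean.

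*Step 3: parts (ii) and (iii).* Let $(g,t)\notin\mathcal H$. If $g\ge2$, then $b_{g-1}(t)$ was arbitrary in Step 2. If $g=1$, then $b_1(t)$ was arbitrary. By (2.1), varying that entry moves $ATT_t^g$ over $\mathbb R$ and changes no cohort mean.

For (iii), Proposition 3.1 and part (i) show that a linear function is valid exactly when it agrees with $\theta_t^g$ on the subspace defined by (3.2). A linear function vanishes on that subspace exactly when it is a combination of the defining restrictions. ∎

### A.3 Proofs of Proposition 4.1 and Lemma 4.1

*Validity.* On $\{G>t+1\}$, we have $Y_s=\mu_s+(m+a)(X_s)+\eta_s$ for $s\in\{0,t\}$. Lemma 3.1 with $f=m+a$ and $g=t+1$ gives

$$\mathbb E[Y_t-Y_0\mid G>t+1]=\mu_t-\mu_0.$$

Since $\mu_0=\mathbb E[Y_0]-\kappa$, it follows that $\mu_t=\mu_t^A-\kappa$. This step uses no pre-launch outcome, which justifies Remark 4.2.

There is no anticipation before period 0, so $b_j(-k)=C_j(k)$ for $1\le k\le K$. Equations (2.1) and (A.1) then give $ATT_t^g=\tilde\theta_t^g+\kappa$. Likewise, $b_t(t)=C_t(1)$ and $b_t(t+1)=C_t(2)$ give $AE_t=A_t+\kappa$ and $FE_t=B_t+\kappa$.

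The restriction in (ii) reads $(A_t+\kappa)^2\le c^2(B_t+\kappa)^2$. This quadratic inequality has leading coefficient $1-c^2>0$, and its roots are the two stated endpoints.

In (iii), $A_t+\kappa=\beta(B_t+\kappa)$ and $A_0=0$. Subtracting the equation at $t=0$ from the one at $t=s$ gives $\beta$. The equation at $t=0$ then gives $\kappa$.

*Sharpness.* Take the true model and any real $x$. Replace $\lambda_t$ by $\lambda_t-x$ for $t\ge0$, replace $a$ by $a+x$, and keep $X$, $G$, and every $Y_t$ fixed. The new model satisfies Assumptions 2.1, 2.2, and 4.1 and has the same observed data, with $\kappa+x$ in place of $\kappa$. It satisfies the restriction in (ii) exactly when $\kappa+x$ lies in the stated set. ∎

*Lemma 4.1.* On $\{G>t\}$, the adoption date relative to $t$ is a fixed function of $(X_t,X_{t+1},\dots)$. So is $\sum_j\beta^j\tau_{t+j}D_{t+j}$. By stationarity and the Markov property, $\Delta_t=a(X_t)$ on this event, for a bounded $a$ that does not depend on $t$.

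On the same event $D_t=0$, so iterated expectations give $\Delta_t=\beta\,\mathbb E[\Delta_{t+1}\mid X_s,\ s\le t]$. Hence $AE_t=\mathbb E[\beta\Delta_{t+1}\mid G>t]$. This equals $\beta FE_t$ when $\beta$ is common. If $\tau$ has one sign, so does $\Delta_{t+1}$, and $|AE_t|\le c|FE_t|$. ∎

### A.4 Proof of Proposition 5.1

*Validity of the bounds.* Let $Pf(x)=\mathbb E[f(X_1)\mid X_0=x]$, acting on square-integrable functions of the state. By reversibility, $P$ is a self-adjoint contraction and $\mathbb E[m(X_{-k})\mid X_0]=P^km(X_0)$. Put $\ell_g(x)=\mathbb P(G>g\mid X_0=x)-S_g$.

The probability $\mathbb P(G>g\mid X)$ depends only on $(X_s)_{s\ge0}$, which is independent of the past given $X_0$. Therefore

$$b_g(-k)=\langle\ell_g,P^km\rangle,\qquad k\ge0.$$

Conditioning reduces variance, so $\|\ell_g\|\le v_g$ and $\|m\|\le\sigma$. The spectral theorem gives

$$\Big|b_g(-k)-\sum_{j=0}^Kc_{kj}C_g(j)\Big|\le v_g\,\sigma\,\Big\|P^k-\sum_{j=0}^Kc_{kj}P^j\Big\|\le v_g\,\sigma\,E_K(k).$$

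Combining this with (2.1), (A.1), and $\mu_t^M=\mu_t$ proves the first inequality.

Let $W_k$ be a sum of $k$ independent fair signs, and let $\mathsf T_j$ be the Chebyshev polynomials. The identity $\cos^k\phi=\mathbb E[\cos(W_k\phi)]$ says that $x^k=\mathbb E[\mathsf T_{|W_k|}(x)]$. Drop the terms with $|W_k|>K$, and use $|\mathsf T_j|\le1$ on $[-1,1]$ together with Hoeffding's inequality. This gives

$$E_K(k)\le\mathbb P(|W_k|>K)\le2e^{-(K+1)^2/(2k)}.$$

Since $v_g\le1/2$, the second inequality follows.

*Sharpness of the bounds.* We use three classical facts about polynomials of degree at most $n$ on $[-1,1]$ (Cheney, 1966):

1. The best uniform approximation to a continuous function is unique.
2. Its error attains its largest magnitude, with alternating signs, at $n+2$ points.
3. Every such polynomial $p$ satisfies Markov's inequality, $\max|p'|\le n^2\max|p|$.

Apply the second fact to $x^t$ with $n=K+1$. The divided difference at those points has weights of alternating sign and annihilates polynomials of degree at most $K+1$. After normalization, it is a finitely supported signed measure $\nu$ of total variation one with $\int x^t\,d\nu=E_{K+1}(t)$. Let $\chi(\rho)=\pm1$ be the sign of $\nu$ at $\rho$.

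Define one model for each $\zeta\in\{-1,1\}$, with $\lambda_t=\eta_t=0$ and with $Y_t=0$ for $t\ge G$.

- With probability $w$, a unit draws $\rho$ from $|\nu|$ and follows a $\rho$-chain. It has $m=\xi$, $q=\mathbf 1\{\xi\ne\zeta\chi(\rho)\}$, and $L=2$.
- Otherwise it has $m=0$, $q=1$, and $L$ uniform on $\{2,\dots,T,\infty\}$.

Both models satisfy the assumptions, with $\sigma^2=w$ and $p_1=w/2$. These values give the stated $r_t^1$.

For units of the first kind, the observed data are a function of $G$ and $(\xi_{-K},\dots,\xi_1)$. Given $\rho$, the probability $\pi_y(\rho)$ of a path $y=(y_{-K},\dots,y_1)$ is a polynomial in $\rho$ of degree at most $K+1$. Among these units, the probability of path $y$ together with $G=1$ is thus

$$\int\pi_y(\rho)\,\frac{1+\zeta y_0\chi(\rho)}2\,d|\nu|(\rho)=\frac12\int\pi_y\,d|\nu|.$$

This does not depend on $\zeta$, and the same holds for $G=2$. So the two models have the same observed distribution. Yet

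$$ATT_t^1=-\mathbb E[\xi_t\mid G=1]=-\zeta\int\rho^t\,d\nu=-\zeta E_{K+1}(t).$$

By uniqueness, the best approximation to $x^t$ has the parity of $t$. If $t-K$ is even, it has no term of degree $K+1$, so $E_{K+1}(t)=E_K(t)$.

Finally, let $n=K+1$ and $t\ge16n^2$, and let $p$ be the best approximation. Then $|p|\le2$, so $|p'|\le2n^2$. At $x=1-1/(8n^2)$ we have $x^t\le e^{-2}$. Hence

$$1-e^{-2}-2E_n(t)\le p(1)-p(x)\le\tfrac14,$$

which gives $E_n(t)\ge0.3$. ∎

### A.5 Proof of Proposition 7.1

Let $I_g=\{g-1-K,\dots,K\}$, a set invariant under $u\mapsto g-1-u$. We show by induction on $g\le H$ that $b_g$ is identified on $I_g$ and that $\mu_g$ is identified. Equation (2.1) then gives the result.

At step $g$, $\mu_u$ is known for $u\le g-1$, starting from $\mu_u=\mathbb E[Y_u]$ for $u\le0$. Hence

$$b_g(u)=S_g\big(\mathbb E[Y_u\mid G>g]-\mu_u\big)\quad\text{is known for }-K\le u\le g-1.\tag{A.2}$$

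It suffices to extend $b_g$ to $g\le u\le K$, because then $\mu_g=\mathbb E[Y_g\mid G>g]-b_g(g)/S_g$.

*Case (i).* Since $p_1>0$, we have $\mathbb P(N=0)>0$. Define

$$\varphi_n=\frac{\mathbb P(N=n)}{\mathbb P(N=0)},\qquad\psi_j(u)=\mathbb P(N=0)\,\mathbb E\Big[m(X_u)\prod_{s=0}^{j-1}q(X_s)\Big].$$

Independence, stationarity, and the argument of Lemma 3.1 give

$$b_g(u)=\psi_g(u)+\sum_{n=1}^{g-1}\varphi_n\psi_{g-n}(u-n),\qquad\psi_g(u)=\psi_g(g-1-u).\tag{A.3}$$

Add to the induction hypothesis that $\varphi_1,\dots,\varphi_{g-2}$ are known and that $\psi_j$ is known on $I_j$ for $j<g$. If $u\in I_g$, then $u-n\in I_{g-n}$. So every value of $\psi$ inside the sum is known.

For $g\ge2$, subtract (A.3) at $u=0$ from (A.3) at $u=g-1$. The term $\psi_g$ cancels, and the left side is known by (A.2). The only unknown is $\varphi_{g-1}$, whose coefficient is

$$\psi_1(0)-\psi_1(1-g)=C_1(0)-C_1(g-1)\ne0.$$

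Thus $\varphi_{g-1}$ is identified. For $g=1$ the sum is empty and this step is not needed.

Now (A.2) and (A.3) give $\psi_g(u)$ for $u\in I_g$ with $u\le g-1$. Symmetry gives $\psi_g$ on the rest of $I_g$, and (A.3) then gives $b_g$ on $I_g$.

*Case (ii).* Let $\mathbf Z=(Z_0,\dots,Z_{g-1})'$, and let $\Sigma^+$ be the pseudoinverse of its covariance matrix. Normality and independence give

$$\mathbb E[\varepsilon_u\mid U,\mathbf Z]=\sum_{s=0}^{g-1}\gamma(|u-s|)\,(\Sigma^+\mathbf Z)_s.$$

With $w_{gs}=\mathbb E[(\Sigma^+\mathbf Z)_s\mathbf 1\{G>g\}]$, it follows that

$$b_g(u)=\operatorname{Cov}(\alpha,\mathbf 1\{G>g\})+\sum_{s=0}^{g-1}w_{gs}\gamma(|u-s|).$$

We use this formula to define $b_g(u)$ for any $u>T$. In particular, $b_1(u)=C_1(|u|)$ on $I_1$, which settles $g=1$. Also, $C_1(k)$ is a constant plus $w_{10}\gamma(k)$.

For $g\ge2$, nonsingularity of $M_2$ implies $w_{10}\ne0$. Set $x_s=(w_{gs}-w_{g,g-1-s})/w_{10}$. Pairing $s$ with $g-1-s$ gives, for $u\in I_g$,

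$$b_g(u)-b_g(g-1-u)=\sum_{0\le s<(g-1)/2}x_s\big[C_1(|u-s|)-C_1(|g-1-u-s|)\big].\tag{A.4}$$

Every lag on the right is at most $K$. For $0\le u<(g-1)/2$, the left side is known by (A.2). These equations have coefficient matrix $M_g$, so they identify $x$. For $g\le u\le K$, the value $b_g(g-1-u)$ is known by (A.2), and (A.4) gives $b_g(u)$. ∎
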